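# The Exact Range of Fact-Free Learning in Gaussian Knowledge Bases, Assuming Planted-Recovery Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aragones, Gilboa, Postlewaite and Schmeidler explained learning without new facts by the worst-case hardness of variable selection. We ask when such learning occurs in typical data. There are $m$ independent standard normal variables, of which $k=m^a$, equally weighted, explain a fixed share $r<1$ of the variance of an outcome. An agent has $n$ observations and is told the names of $\ell$ randomly chosen relevant variables. She can find almost all the others in polynomial time if $n/(2\log(m/k))+\ell$ exceeds $k/r$ by a constant factor. If it falls short by a constant factor, then, under a hardness assumption, no polynomial-time method predicts appreciably better than the named variables alone. For $r\le1/3$ the planted submatrix recovery conjecture suffices. For larger $r$ we assume a recovery version of the hardness of negatively spiked sparse principal component analysis. Under these assumptions we obtain, by an average-case reduction, the sharp computational threshold of sparse regression with independent Gaussian regressors, and the exact range of sample sizes in which the true rule is identified but cannot be found.

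> "*How extremely stupid not to have thought of that!*" – Huxley (1887)

## 1 Introduction

A person can be persuaded by a pattern in data that she already holds. Aragones, Gilboa, Postlewaite and Schmeidler (2005, henceforth AGPS) called this fact-free learning. They traced it to computation, proving that it is NP-Complete to decide whether $k$ regressors attain a given $R^2$.

Their theorem concerns specially constructed data, whereas the phenomenon is meant to be commonplace. AGPS note that they have not shown approximation to be hard, and for hardness on average they appeal to experience. Their argument therefore leaves open whether an ordinary knowledge base can hide a simple rule, and how much one must be told in order to see it.

Consider two analysts who share a file on business failures.

> Ann: "My rule fits the file tolerably, but it is useless on new firms."
>
> Bob: "Look at these few variables."
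>
> Ann: "They help a little. I still see nothing else."
>
> Bob: "Then add these few."
>
> Ann: "Stop. Now I can find the rest myself, and the fit is much better."

Bob has reported no observation. We show that this exchange can take place in the plainest statistical environment, with independent normal variables and a linear outcome. Under a hardness assumption, we also determine the point at which Ann says "stop."

Let $k$ of $m$ variables explain a share $r$ of the variance of the outcome. Write the number of observations as $n=2xk\log(m/k)$, and let Bob name a fraction $f$ of the relevant variables. Our main result is that the boundary of efficient learning is the line

$$x+f=\frac1r .$$

Above the line, Ann finds almost the whole rule by ranking correlations. Below it, under the hardness assumption, no efficient method, linear or otherwise, predicts appreciably better than the named variables do.

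The data identify the rule with fewer observations than this. When

$$\frac1{\log\frac1{1-r}}<x<\frac1r ,$$

the true rule is essentially the only one that fits so well. Ann can recognize it when she is shown it, but she cannot find it alone.

Some assumption is unavoidable, since all these tasks are easy if P = NP. For $r\le1/3$ we use the established conjecture that a faint submatrix cannot be located in a noise matrix. For larger $r$ we use a related assumption, stated in Section 3. Neither assumption involves an outcome variable or the constant in our threshold.

Section 2 presents the model and Section 3 the results. Section 4 discusses their scope and earlier work. Proofs are in the Appendix.

## 2 Regularities in a Random Knowledge Base

For a set $K$ of variables, let $\mathbf 1_K$ be its indicator vector and let $u_K=\mathbf 1_K/\sqrt{|K|}$. A knowledge base consists of an $n\times m$ matrix $X$ and an outcome vector

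$$Y=\sqrt r\,Xu_K+\sqrt{1-r}\,\varepsilon. \tag{1}$$

The entries of $X$ and $\varepsilon$ are independent standard normal variables. The set $K$ of *relevant* variables is an independent, uniformly random $k$-subset of $\{1,\dots,m\}$. The agent knows $k$ and $r$, but not $K$.

We fix $a,r\in(0,1)$ and $x>0$, put

$$k=\lfloor m^a\rfloor,\qquad L=\log(m/k),\qquad n=\lfloor2xkL\rfloor,$$

and let $m\to\infty$. Logarithms are natural. "With high probability" means with probability tending to one, and $o(1)$ terms in random quantities tend to zero in probability.

A rule can be judged in two ways. The *fit* of a set $K'$ is the coefficient $R^2_{K'}$ from regressing $Y$ on those variables. We omit the intercept, as all means are zero. The *predictive accuracy* of a function $p:\mathbb R^m\to\mathbb R$ is

$$1-\mathbb E\,(Y^\circ-p(X^\circ))^2,$$

where the expectation is over a new observation $(X^\circ,Y^\circ)$ generated with the same $K$. Predicting zero has accuracy $0$, and the true rule has accuracy $r$.

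An agent is *efficient* if she follows a randomized procedure with polynomial running time, and any predictor she produces can be evaluated in polynomial time. Her program may vary with the dimensions of the problem, provided its length is polynomial. As is customary in Gaussian average-case reductions, we treat real numbers, elementary functions and normal random draws as exact. Ma and Wu (2015) discuss discretization.

Finally, fix $f\in[0,1)$. Bob names a set $F$ of $\ell=\lfloor fk\rfloor$ members of $K$, chosen uniformly and independently of $X$ and $\varepsilon$. The case $f=0$ is that of an unaided agent. The named variables by themselves give predictive accuracy $rf+o(1)$.

## 3 The Complexity of Linear Regression on Average

We first state the assumptions. In each, $\delta\in(0,1)$ is fixed, $N=\lfloor k^{1+\delta}\rfloor$, and a uniformly random $k$-subset $K$ of $\{1,\dots,N\}$ is hidden. Call the problem *hard* if every efficient procedure that outputs a vector $w$ with $\|w\|\le1$ has $\langle w,u_K\rangle\to0$ in probability as $k\to\infty$.

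**Assumption S($\lambda$) (planted submatrix).** For every $\delta\in(0,1)$, the problem is hard when one observes

$$M=\lambda\sqrt N\,u_Ku_K^\top+W .$$

Here $W$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.

This is conjectured for all $\lambda<e^{-1/2}\approx0.607$. That value is the threshold of message passing (Hajek, Wu and Xu 2018). Sohn and Wein (2025) prove that low-degree polynomials fail below it, in the version where membership in $K$ is independent across indices.

**Assumption H($\theta$) (hidden hedge).** For every $\delta\in(0,1)$, the problem is hard when one observes $\lceil k\log^2k\rceil$ independent draws from $\mathcal N(0,I_N-\theta u_Ku_K^\top)$.

In this problem the hidden variables partly offset each other, so that their sum has variance $(1-\theta)k$ rather than $k$. Known efficient methods need on the order of $N$ observations, polynomially more than the assumption provides. Mixing in fresh noise lowers $\theta$, so H($\theta$) implies H($\theta'$) for $\theta'\le\theta$.

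**Theorem 1** *Consider model (1), with a fraction $f$ of the relevant variables named as in Section 2.*

*(a) If $x+f>1/r$, an efficient agent finds a set of $k$ variables containing $k-o(k)$ members of $K$, and attains predictive accuracy $r-o(1)$.*

*(b) If $x+f<1/r$ and H($r$) holds, every efficient agent has predictive accuracy at most $rf+o(1)$. Any set of $k$ variables that she proposes contains at most $\ell+o(k)$ members of $K$.*

With $f=0$, Theorem 1 places the computational threshold of sparse regression at $n=2k\log(m/k)/r$. The next result shows that below this threshold there can be something to learn. Let

$$\underline x=\frac1{\log\frac1{1-r}}<\frac1r .$$

**Theorem 2** *In model (1), let $\underline x<x<1/r$, and suppose that no variables are named.*

*(a) The best fit with $k$ variables is $r+o(1)$. With high probability, simultaneously for all $k$-sets $K'$, writing $t=|K'\setminus K|/k$ and $\Delta=1/\underline x-1/x>0$,*

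$$r(1-t)-o(1)\ \le\ R^2_{K'}\ \le\ 1-(1-r)e^{t\Delta}+o(1).$$

*(b) An efficient agent finds $k$ variables with fit at least $1-e^{-1/x}-o(1)$.*

*(c) If H($r$) holds, no efficient agent finds $k$ variables with fit above $1-e^{-1/x}+o(1)$. The number $1-e^{-1/x}$ is strictly less than $r$.*

By part (a), a set has fit $r-o(1)$ exactly when almost all its members are relevant. Ann therefore need not trust Bob: one regression tells her whether the completed rule is right. Parts (b) and (c) say that, on her own, she does no better than she could with irrelevant variables.

The last result derives the second assumption from the first for moderate $\theta$.

**Theorem 3** *If S($\lambda$) holds for some $\lambda>0$, then H($\theta$) holds for some $\theta>0$. If S($3/5$) holds, then H($1/3$) holds.*

Since $3/5<e^{-1/2}$, the planted submatrix conjecture gives Theorems 1(b) and 2(c) for every $r\le1/3$.

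The idea behind Theorem 1(b) is as follows. Rotate the observations so that $Y$ lies along the first axis. The first row of the rotated data holds the correlations with $Y$, and the other rows form a hidden hedge problem. When $xr<1$, polynomially more than $k$ irrelevant variables have correlations that look just like those of relevant ones. We choose a pool of such look-alikes in a way that leaves the position of the relevant variables in the pool exactly uniform. A given hidden hedge problem can then be inserted into the pool.

A few relevant variables have correlations too large to be disguised. Ignoring them would distort the distribution, so the reduction generates them itself. This creates a second informative row, which is disguised in the same way. The second step is what yields the sharp constant for every exponent $a$.

## 4 Discussion

### 4.1 Approximation

Under H($r$), Theorem 2 answers the approximation question of AGPS for these knowledge bases. In the range $\underline x<x<1/r$, the best ratio of attainable fit to optimal fit is $(1-e^{-1/x})/r$.

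For $r=1/3$ the range is about $2.47<x<3$. For $r=0.9$ it is about $0.43<x<1.11$, and near its upper end an efficient agent reaches a fit of only about $0.59$.

The loss in prediction is total. Throughout the range, an unaided agent does asymptotically no better than predicting zero.

### 4.2 The relevance of the assumptions

Theorems 1(b) and 2(c) are conditional. For $r>1/3$ we have not derived H($r$) from a previously published conjecture. It is the recovery version, with a nonnegative hidden vector, of negatively spiked sparse principal component analysis. For the detection version with random signs, Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) give low-degree evidence of hardness even with $\theta$ close to $1$. We do not know a reduction from that version to ours.

The reduction itself, Proposition 1 below, is unconditional and allows $r\to1$. It loses a factor $1-r$ in the probability of success. Applying it to the small-noise regime thus requires the stronger assumption that the hidden hedge problem with $\theta=r$ is solved with probability only $o(1-r)$.

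We do not treat the boundary $x+f=1/r$, unequal coefficients, or a speaker who chooses the names after inspecting the data.

### 4.3 Implications

The following implications hold under H($r$).

*The value of an idea.* The threshold can be written as

$$n+2\ell\log(m/k)=\frac{2k}{r}\log(m/k).$$

To first order, one named variable substitutes for $2\log(m/k)$ observations. This rate does not depend on $r$ or on how much the listener already has of either.

*Sudden insight.* In the range of Theorem 2, as $f$ rises to $1/r-x$, Ann's predictive accuracy is just $rf$. It then jumps to $r$. She gains nothing from the early names beyond their face value, and she does not need the late ones.

*Persistent disagreement.* Two agents can run the procedure of Theorem 2(b) on disjoint halves of the variables. They obtain rules with no variable in common, each with fit $1-e^{-1/x}+o(1)$. Their joint deliberation is also an efficient procedure, so it cannot produce an appreciably better $k$-variable rule. Yet such a rule exists, and both would accept it on sight.

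### 4.4 Related literature

Worst-case hardness of variable selection was established by Natarajan (1995) and by AGPS. It was extended to approximation by Foster, Karloff and Thaler (2015), and to dependence on conditioning by Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026). Wojtowicz (2024) studies the complexity of persuasion. These results concern constructed instances.

For independent Gaussian regressors, Gamarnik and Zadik (2022) identified a gap between the sample size that determines the rule and the sample size that known algorithms need. They gave geometric evidence that the gap is real. Reeves, Xu and Zadik (2021) established the statistical threshold $\underline x$ under restrictions on sparsity and noise. Bandeira et al. (2022) proved sharp low-degree bounds for detection and analyzed recovery by thresholding correlations. Theorems 1(a) and 2(a) are versions of results in this literature, and we include short proofs. The procedure in Theorem 2(b) adapts the encoder of Venkataramanan, Sarkar and Tatikonda (2014).

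Earlier reductions address other settings. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) pass from a negative spike to regression with *correlated* regressors. Brennan and Bresler (2020) use negative spikes for mixtures of regressions and for robust regression. Gupte, Vafa and Vaikuntanathan (2024) use lattice problems, and their result for essentially independent regressors concerns a regime in which the rule is not identified. We know of no earlier reduction that reaches the threshold of the known algorithms for model (1).

Conditioning on the outcome is a standard device. Rejection sampling has been used in average-case reductions by Brennan, Bresler and Huleihel (2018), among others. Our contribution is the two-step construction of the pool, its connection to the planted submatrix problem, and the resulting sharp bounds.

## 5 Appendix: Proofs

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $y\ne0$, let $O(y)$ be an efficiently computed orthogonal matrix with first row $y^\top/\|y\|$. We use two facts.

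**(F1)** If a matrix $Z$ has independent rows $\mathcal N(y_iv,\Sigma)$, then $O(y)Z$ has independent rows. The first is $\mathcal N(\|y\|v,\Sigma)$ and the others are $\mathcal N(0,\Sigma)$.

**(F2)** For a unit vector $u$ and $0\le\theta<1$, the density of $\mathcal N(v,I-\theta uu^\top)$ is everywhere at most $(1-\theta)^{-1/2}$ times that of $\mathcal N(v,I)$. Indeed, the covariance has determinant $1-\theta$, and its inverse dominates $I$.

In model (1), $Y$ is standard normal and independent of $K$. Given $K$ and $Y$, the rows of $X$ are independent $\mathcal N(\sqrt r\,Y_iu_K,\ I-ru_Ku_K^\top)$. By (F1), the first row $T$ of $O(Y)X$ satisfies

$$T\sim\mathcal N(\mu\mathbf 1_K,\ I-ru_Ku_K^\top),\qquad \mu=\|Y\|\sqrt{r/k}. \tag{2}$$

The other rows form a matrix $Z$, independent of $T$, with independent $\mathcal N(0,I-ru_Ku_K^\top)$ rows.

**Proposition 1** *Fix $a,\xi,c\in(0,1)$. There are $\eta,\delta\in(0,1)$ with the following property. Consider model (1) along an infinite sequence of values of $m$, with $k=m^{a+o(1)}$, with $r=r(m)<1$ bounded away from zero, and with $nr/(2kL)\to\xi$. Suppose that an efficient procedure outputs $w$, with $\|w\|\le1$, such that*

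$$\Pr(\langle w,u_K\rangle\ge c)\ge c .$$

*Put $k_1=\lfloor(1-\eta)k\rfloor$ and $N=\lfloor k_1^{1+\delta}\rfloor$, and let $\theta\in[r,1)$. Then an efficient procedure for the hidden hedge problem with parameters $k_1,N,\theta$ attains inner product at least $c/2$ with probability at least $(1-r)(c-o(1))$.*

**Proof of Proposition 1:**

Choose $\eta\in(0,c^2/5)$ so small that

$$\xi+2\eta+4\sqrt{\frac{\eta a}{1-a}}<\frac{1+\xi}2. \tag{3}$$

Put $\delta_0=(1-\xi)(1-a)/(2a)$ and choose $0<\delta<\min(\delta_0,1)$. Fix $\tau>0$ with $\Phi(\tau)>1-\eta$, and put $\tau'=2\sqrt{\log k}$.

*Generating the knowledge base.* We generate $(K,X,Y)$, together with some auxiliary choices, in five steps.

**Step 1.** Draw $K$ and $Y$, and draw $T$ according to (2).

**Step 2.** Choose $K_1$ uniformly among the $k_1$-subsets of $\{j\in K:T_j\le\mu+\tau\}$. Put $K_2=K\setminus K_1$ and $k_2=|K_2|$. For $i=1,2$, write $u_i=u_{K_i}$ and $r_i=rk_i/k$. Then $\sqrt r\,u_K=\sqrt{r_1}u_1+\sqrt{r_2}u_2$.

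**Step 3.** Draw the columns $Z_{K_2}$, whose rows are $\mathcal N(0,I-r_2u_2u_2^\top)$. Put $V=-Zu_2$, which depends only on these columns. By Gaussian conditioning, the rows of $Z$ restricted to the columns outside $K_2$ are now independent with laws

$$\mathcal N\Big(V_i\,\frac{\sqrt{r_1r_2}}{1-r_2}\,u_1,\ \ I-\theta_1u_1u_1^\top\Big),\qquad \theta_1=\frac{r_1}{1-r_2}\le r .$$

Rotate this submatrix by $O(V)$. By (F1), its first row is

$$S\sim\mathcal N(\nu\mathbf 1_{K_1},\ I-\theta_1u_1u_1^\top),\qquad \nu=\frac{\|V\|\sqrt{rr_2/k}}{1-r_2}.$$

Draw $S$. Call the other $n-2$ rows $Z'$.

**Step 4.** Define

$$\Lambda(t,s)=e^{\mu t-\mu^2/2+\nu s-\nu^2/2},\qquad D=\{(t,s):t\le\mu+\tau,\ s\le\nu+\tau'\}.$$

The maximum of $\Lambda$ on $D$ is $\Lambda^*=e^{\mu^2/2+\mu\tau+\nu^2/2+\nu\tau'}$. Independently mark each $j\notin K$ with probability $\mathbf 1_D(T_j,S_j)\Lambda(T_j,S_j)/\Lambda^*$. Choose $N-k_1$ marked indices uniformly. Together with $K_1$ they form the *pool* $C$, of size $N$.

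**Step 5.** Draw $Z'$, with independent $\mathcal N(0,I-\theta_1u_1u_1^\top)$ rows. Undo the two rotations to obtain $X$.

If a choice in Step 2 or Step 4 is impossible, make it by an arbitrary fixed rule. Call the outcome *regular* if both choices are possible and $S_j\le\nu+\tau'$ for all $j\in K_1$. Whether or not the outcome is regular, $(K,X,Y)$ has the law of model (1).

*The outcome is regular with high probability.* The variables $T_j-\mu$, for $j\in K$, have the joint law of $g_j-(1-\sqrt{1-r})\bar g$. Here the $g_j$ are independent standard normals and $\bar g$ is their average. The fraction of these variables below $\tau$ tends to $\Phi(\tau)>1-\eta$, so the choice in Step 2 is possible.

Given the draws that precede it, each $S_j-\nu$ with $j\in K_1$ is centered normal with variance at most one. The probability that any of them exceeds $\tau'$ is at most $ke^{-2\log k}\to0$.

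For Step 4, note that $\|Y\|^2\sim\chi^2_n$ and $\|V\|^2\sim(1-r_2)\chi^2_{n-1}$. Hence, with high probability,

$$\mu^2=(2\xi+o(1))L,\qquad \nu^2=(2\xi+o(1))\frac{r_2}{1-r_2}L\le4\eta L .$$

Since $\log k=(a/(1-a)+o(1))L$, inequality (3) gives $\log\Lambda^*\le(1+\xi)L/2$.

Given $\mu$ and $\nu$, the pairs $(T_j,S_j)$ for $j\notin K$ are independent standard normal. Each is marked with probability $\Phi(\tau)\Phi(\tau')/\Lambda^*\ge1/(4\Lambda^*)$. The number of marks is thus binomial, with mean at least

$$\tfrac14(m-k)\,e^{-(1+\xi)L/2}=k^{1+\delta_0+o(1)} .$$

It exceeds $N$ with high probability.

It follows that the event

$$E=\{\text{the outcome is regular and }\langle w,u_K\rangle\ge c\}$$

has probability at least $c-o(1)$.

*A modified experiment.* Replace the covariance matrices of $T$ and $S$ by the identity, and keep all other conditional distributions as they are. Apply (F2) to each replacement. Since $\theta_1\le r$, the modified experiment gives $E$ probability at least $(1-r)(c-o(1))$.

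Call $(Y,K_2,Z_{K_2},T,S,C)$ the *record*. We claim that in the modified experiment, given the record and regularity, $K_1$ is a uniform $k_1$-subset of $C$.

To see this, write the joint density of the record, the marks and $K_1$ on regular outcomes. Both $\mu$ and $\nu$ are functions of the record. The density is the product of the following factors.

- The constant prior probability of $K$, and the densities of $Y$, $T_{K_2}$ and $Z_{K_2}$.
- The probability $1/\binom{k_1+h}{k_1}$ of the choice in Step 2, where $h$ counts the $j\in K_2$ with $T_j\le\mu+\tau$.
- For each $j\notin C\cup K_2$, the density of $(T_j,S_j)$ and the probability of its being marked or unmarked.
- The probability of the choice in Step 4, which depends only on the number of marks outside $C$.
- For each $j\in K_1$, the factor $\varphi(T_j-\mu)\varphi(S_j-\nu)\mathbf 1_D(T_j,S_j)$.
- For each $j\in C\setminus K_1$, the factor

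$$\varphi(T_j)\varphi(S_j)\frac{\mathbf 1_D(T_j,S_j)\Lambda(T_j,S_j)}{\Lambda^*}=\frac{\varphi(T_j-\mu)\varphi(S_j-\nu)\mathbf 1_D(T_j,S_j)}{\Lambda^*}.$$

The first four items do not depend on which subset of $C$ is $K_1$. The product of the last two does not either, since $|C\setminus K_1|=N-k_1$ is fixed. Summing over the marks outside $C$ proves the claim.

*The reduction.* We are given a hidden hedge problem with $N$ columns and hidden set $K^*$ of size $k_1$. Since $n=O(k\log k)$, it has at least $n-2$ rows for large $m$. Keep $n-2$ of them. Multiply them by $\sqrt{\theta_1/\theta}$ and add independent normal noise of variance $1-\theta_1/\theta$. The rows now have parameter $\theta_1$.

Run Steps 1–4 of the modified experiment, and output zero if the outcome is not regular. Otherwise keep the record and discard $K_1$. Form $Z'$ by placing the given columns, in order, at the positions in $C$, and filling the remaining columns with fresh standard normals. Undo the rotations, which uses only the record and $Z'$. Apply the assumed procedure, and return the restriction of $w$ to $C$.

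The image of $K^*$ is a uniform $k_1$-subset of $C$, independent of the record. By the claim, on regular outcomes the record, this image and $Z'$ have exactly the joint law of the record, $K_1$ and $Z'$ in the modified experiment. On $E$, for large $m$,

$$\langle w,u_1\rangle\ \ge\ c-\sqrt{k_2/k}\ \ge\ c/2 .$$

This happens with probability at least $(1-r)(c-o(1))$. The running time is polynomial in $m$, and hence in $k_1$. □

**Proof of Theorem 1:**

Put $r_F=r\ell/k$ and

$$Y'=\frac{Y-\sqrt{r/k}\sum_{j\in F}X_j}{\sqrt{1-r_F}} .$$

The outcome $Y'$ and the columns outside $F$ follow model (1) with

$$m'=m-\ell,\qquad k'=k-\ell,\qquad r'=\frac{r-r_F}{1-r_F}\le r .$$

The columns in $F$ are independent of this reduced problem. The original problem can therefore be simulated from the reduced one, by inserting fresh columns at random positions. Moreover, with $L'=\log(m'/k')$,

$$\frac{nr'}{2k'L'}\ \longrightarrow\ \xi=\frac{xr}{1-rf}.$$

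Thus $\xi>1$ if $x+f>1/r$, and $\xi<1$ if $x+f<1/r$. Write $u'=u_{K\setminus F}$.

(a) Apply (2) to the reduced problem. The agent can compute $T_j=\langle X_j,Y'\rangle/\|Y'\|$, and $\mu^2=(2\xi+o(1))L'$. Fix $\xi'\in(1,\xi)$.

The expected number of irrelevant variables with $T_j>\sqrt{2\xi'L'}$ is at most $m'e^{-\xi'L'}=o(k)$. Each relevant variable exceeds this level with probability $1-o(1)$. By Markov's inequality, the $k'$ largest values of $T_j$ include $k'-o(k)$ relevant variables.

Adding $F$ gives the required set $\hat K$. The predictor $\sqrt r\,\langle u_{\hat K},X^\circ\rangle$ has accuracy $r-r\|u_{\hat K}-u_K\|^2=r-o(1)$.

(b) By Proposition 1, applied with $\theta=r$ to $w$ and to $-w$, Assumption H($r$) implies that

$$\langle w,u'\rangle\to0\quad\text{for every efficiently computed }w\text{ with }\|w\|\le1. \tag{4}$$

For a proposed $k$-set $K'$, take $w=\mathbf 1_{K'\setminus F}/\sqrt k$. This proves the statement about sets.

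Now suppose that, for some $c\in(0,1)$ and infinitely many $m$, the agent's predictor $p$ has accuracy at least $rf+c$ with probability at least $c$. Transform $p$ into $p'$ as $Y$ was transformed into $Y'$. For a new observation, with transformed outcome $y'$, we then have

$$\mathbb E(y'-p')^2\le1-c+o(1).$$

Let $\bar p$ be $p'$ truncated to $[-B,B]$. We have $|y'-\bar p|\le|y'-p'|+(|y'|-B)_+$, and $y'$ is standard normal. So a large constant $B$ gives $\mathbb E(y'-\bar p)^2\le1-c/2$, and hence $\mathbb E[y'\bar p]\ge c/4$.

Let $v$ be the vector with coordinates $v_j=\mathbb E[\bar p(X^\circ)X^\circ_j]$, for $j\notin F$. Bessel's inequality gives $\|v\|\le B$. The noise in the new observation is independent of $X^\circ$, so

$$\sqrt{r'}\,\langle v,u'\rangle=\mathbb E[y'\bar p]\ge c/4 .$$

Averaging over $m^2$ simulated draws of $X^\circ$ gives an estimate $\hat v$ with $\mathbb E\|\hat v-v\|^2\le B^2/m$. The vector $w=\hat v/\max(B,\|\hat v\|)$ then has $\langle w,u'\rangle\ge c/(8B)$ with probability at least $c-o(1)$. This contradicts (4). □

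**Proof of Theorem 2:**

(a) Write $\mathrm{RSS}(J)$ for the residual sum of squares from regressing $Y$ on the set $J$. For $J\subseteq K$,

$$\mathrm{RSS}(J)\sim(1-r|J|/k)\,\chi^2_{n-|J|} .$$

There are $2^k=e^{o(n)}$ such sets. Chi-squared tail bounds and a union bound give, uniformly in $J\subseteq K$,

$$\mathrm{RSS}(J)=(1+o(1))\,n\,(1-r|J|/k). \tag{5}$$

The case $J=\emptyset$ gives $\|Y\|^2=(1+o(1))n$.

For a $k$-set $K'$, let $J=K'\cap K$ and $d=|K'\setminus K|=tk$. Since $\mathrm{RSS}(K')\le\mathrm{RSS}(J)$, equation (5) gives the lower bound on $R^2_{K'}$.

For the upper bound, the case $d=0$ is (5). Let $d\ge1$. The columns in $K'\setminus K$ are independent of $(X_K,Y)$. Hence $Q=\mathrm{RSS}(K')/\mathrm{RSS}(J)$ has the Beta distribution with parameters $\alpha=(n-k)/2$ and $\beta=d/2$. Using $\Gamma(\alpha+\beta)/\Gamma(\alpha)\le(\alpha+\beta)^\beta$ and $\Gamma(\beta+1)\ge(\beta/e)^\beta$, we get

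$$\mathbb E\,Q^{-(\alpha-1)}=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta+1)}\le\Big(\frac{en}d\Big)^{d/2}\le\Big(\frac{en}k\Big)^{k/2}=e^{o(n)} .$$

For any fixed $\gamma>0$, Markov's inequality now gives

$$\Pr\big(Q\le e^{-t/x-\gamma}\big)\le e^{-(t/x+\gamma)n/2+o(n)} .$$

The number of sets with this value of $d$ is at most $2^k(em/d)^d\le e^{dL+2k}=e^{tn/(2x)+o(n)}$. A union bound over these sets and over $d$, combined with (5), shows that uniformly in $K'$,

$$\log(1-R^2_{K'})\ \ge\ g(t)-o(1),\qquad g(t)=\log(1-r+rt)-\frac tx. \tag{6}$$

The function $g$ is concave, with $g(0)=\log(1-r)$ and $g(1)-g(0)=\Delta$. Thus $g(t)\ge\log(1-r)+t\Delta$, which is the upper bound. The two bounds together show that the best fit is $r+o(1)$.

(b) Form $k$ disjoint groups of $\lfloor m/k\rfloor$ variables. At step $i$, add the variable from group $i$ that most reduces the residual sum of squares. With high probability, every group contains at least $m/(5k)$ irrelevant variables. The same is true if only half of each group is used, as in Section 4.3.

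Given $K$, the irrelevant columns in group $i$ are independent of $Y$ and of the earlier groups. Each would remove a fraction of the residual distributed as $G_1^2/\|G\|^2$, where $G$ is standard normal in dimension $n-i+1$. These fractions are conditionally independent.

Fix a small $\gamma>0$. By normal and chi-squared tail bounds, each fraction exceeds $(2-\gamma)L/n$ with probability at least $e^{-(1-\gamma/3)L}$, for large $m$. The probability that none in a group does so is at most $\exp(-e^{\gamma L/3}/5)=o(1/k)$. With high probability, therefore, the final set satisfies

$$1-R^2\le\Big(1-\frac{(2-\gamma)L}n\Big)^k=e^{-(1-\gamma/2)/x}+o(1).$$

Since $\gamma$ is arbitrary, this proves (b).

(c) By Theorem 1(b) with $f=0$, any efficiently found $k$-set has $t=1-o(1)$. Apply (6), with $g(1)=-1/x$. Finally, $x>\underline x$ is equivalent to $1-e^{-1/x}<r$. □

**Proof of Theorem 3:**

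Fix $\delta\in(0,1)$. We transform the matrix $M$ into $n=\lceil k\log^2k\rceil$ observations of a hidden hedge with the same vector $u=u_K$.

Let $W'$ be antisymmetric, with fresh standard normal entries above the diagonal. Then

$$A=\frac{M+W'}{\sqrt2}=\frac{\lambda}{\sqrt2}\sqrt N\,uu^\top+H_0,$$

where all $N^2$ entries of $H_0$ are independent standard normal.

Draw independent standard normal $n\times N$ matrices $G$ and $H_1$, and put $\gamma=1.02$. Since $n/N\to0$, the matrix $\gamma I-GG^\top/N$ is positive definite with high probability. On that event define

$$B=\frac1{\sqrt\gamma}\left(\frac{GA}{\sqrt N}+\Big(\gamma I-\frac{GG^\top}N\Big)^{1/2}H_1\right).$$

Given $G$, the columns of $GH_0/\sqrt N$ are independent with covariance $GG^\top/N$. The added term raises this covariance to exactly $\gamma I$. Hence

$$B=\lambda'\,Guu^\top+H,\qquad\lambda'=\frac\lambda{\sqrt{2\gamma}},$$

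where $H$ is standard normal conditionally on $G$ and $K$.

For $\alpha^2+\beta^2=1$, output $\alpha G-\beta B$. Up to total variation distance $o(1)$, jointly with $K$, its rows are independent copies of

$$\alpha g-\beta h-\beta\lambda'\langle g,u\rangle u,$$

with $g$ and $h$ independent standard normal vectors. This vector is standard normal on $u^\perp$. Its component along $u$ is independent of the rest and has variance $(\alpha-\beta\lambda')^2+\beta^2$. The rows therefore have law $\mathcal N(0,I-\theta uu^\top)$, with

$$\theta=2\alpha\beta\lambda'-\beta^2\lambda'^2 .$$

An efficient procedure for this hidden hedge problem would yield one for the submatrix problem, so S($\lambda$) implies H($\theta$).

For any $\lambda>0$, taking $\alpha>0$ and a small $\beta>0$ gives $\theta>0$. For $\lambda=3/5$ we have $0.42<\lambda'<0.421$. With $\alpha=4/5$ and $\beta=3/5$,

$$1-\theta<0.548^2+0.36<\tfrac23 .$$

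Thus $\theta>1/3$, and H($1/3$) follows. □
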